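# Minimax Prediction of Many Copies of a Quantum State and the Turán Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the prediction of $m$ copies of an unknown $d$-level state from an arbitrary measurement on $n$ copies, under relative entropy loss. We obtain an expansion of the minimax risk that is uniform in $n$ and $m$. The classical expression $\frac{d^2-1}{2}\log(1+m/n)$ acquires a quantum term whose coefficient is an interpolated Turán number. This produces phase transitions at horizons $m=n^{1-1/k}$, where the latent information priors concentrate on states whose eigenvalues occupy several widely separated scales. One measurement attains the expansion for every $m$. When $m/n$ converges, we find the exact limiting risk for all qubit states, and in every dimension outside a vanishing boundary layer. We also show that SIC-POVMs are minimax for $n=m=1$ in every dimension in which they exist.

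**Keywords:** conditional Holevo mutual information; latent information prior; minimax risk; predictive density operator; Turán number

## 1. Introduction

Quantum systems are often measured in order to describe further systems from the same source. Tanaka and Komaki [1] treated this as a decision problem. One measures $n$ copies of an unknown state $\sigma$ with a positive operator-valued measure (POVM) $E$, obtains an outcome $x$, and announces a density operator $\rho(x)$ for $m$ other copies. With the relative entropy $D(\omega\|\rho)=\operatorname{Tr}\omega(\log\omega-\log\rho)$ as the loss, the minimax risk over a set $\Theta$ of states on $\mathbb C^d$ is

$$R_{n,m}(\Theta)=\inf_{E,\rho}\ \sup_{\sigma\in\Theta}\int D(\sigma^{\otimes m}\|\rho(x))\operatorname{Tr}E(\mathrm dx)\sigma^{\otimes n}.\tag{1}$$

We write $R_{n,m}$ when $\Theta$ consists of all states. Koyama, Matsuda and Komaki [2] showed that minimax predictions arise from latent information priors, which maximize the conditional Holevo mutual information. They solved (1) for $d=2$ and $n=m=1$, and asked whether the symmetric informationally complete (SIC) POVM remains optimal for larger $d$.

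Latent information priors were introduced in classical statistics by Komaki [3]. They depend on both the sample size $n$ and the horizon $m$. The classical risk nevertheless behaves simply. For a multinomial model with $k$ free parameters, the one-step minimax risk is $(1+o(1))k/(2n)$ [4], and the chain rule bounds the $m$-step risk by $(1+o(1))\frac k2\log(1+m/n)$. See also [5].

Quantum results mainly concern $m=1$ or $n=0$. For $m=1$, Ferrie and Blume-Kohout [6] studied nonadaptive measurements, and Quadeer, Tomamichel and Ferrie [7] proved that a covariant measurement is minimax. Acharya and Guţă [8] found the order $n^{-1}\log n$ for qubits. Flammia and O'Donnell [9] gave sample complexity bounds in every dimension, and the necessity of their logarithmic factor has been announced in [10]. Hayashi, Dasgupta and Warsi [11] solved the case of pure states. For $n=0$, the problem is universal coding, with leading term $\frac{d^2-1}{2}\log m$ [12]. For proportional $m$ and $n$, Fei and Wang [13] solved the related problem of cloning under fidelity when the eigenvalues are bounded away from zero and from each other.

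In this paper, we treat all $n$ and $m$, with no restriction on the spectrum. Put

$$t=\frac mn,\qquad h=\log\Big(1+\frac nm\Big),\qquad L=\log(1+n).$$

Let $\tau_d(r)$ be the Turán number, the largest number of edges of an $r$-partite graph on $d$ vertices, extended to real $r\ge1$ by linear interpolation. We show that $R_{n,m}$ is described by

$$\Psi(n,m)=\frac{d^2-1}{2}\log(1+t)+t\,h\,\tau_d\Big(1+\frac Lh\Big).\tag{2}$$

The second term dominates when $m=o(n)$. In that range, each pair of eigenvalues contributes $t$ times the logarithm of their ratio, truncated at $h$, and eigenvalues below $1/n$ count as $1/n$. The least favorable spectrum therefore separates as many pairs as possible within a logarithmic range $L$. This is Turán's extremal problem, and it also determines where the latent information priors concentrate.

## 2. Preliminaries

### 2.1. Latent Information Priors

Let X and Y be the observed and future systems. For a prior $\pi$, the Bayes risk is minimized by $\rho(x)=\mathbb E[\sigma^{\otimes m}\mid x]$ [1]. The minimum is the conditional Holevo mutual information $I_E(\pi)=I(\sigma;\mathrm Y\mid x)$, and its maximizers are the latent information priors for $E$. For every prior on $\Theta$,

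$$R_{n,m}(\Theta)\ge\inf_E I_E(\pi),\qquad I(\sigma;\mathrm Y\mid x)=I(\sigma;\mathrm Y)-I(x;\mathrm Y).\tag{3}$$

The identity holds because $x$ and Y are independent given $\sigma$.

Every POVM on X has a bounded operator density $E_x$ with respect to a scalar measure. The risk is lower semicontinuous in $\sigma$ by Fatou's lemma, so we may assume $\sigma>0$ when proving upper bounds.

### 2.2. Notations

The dimension $d\ge2$ is fixed and $b=d(d-1)/2$. Thus $\tau_d(2)=\lfloor d^2/4\rfloor$, and $\tau_d(r)=b$ for $r\ge d$. Constants $C$ depend only on $d$ and may change from line to line.

The eigenvalues of $\sigma$ are $\theta_1\ge\dots\ge\theta_d$. We write $e_i$ for the basis vectors, $e_{ij}$ for the matrix units, and $\|\cdot\|$ for the Hilbert–Schmidt norm.

For a $d\times d$ matrix $c$, let $J(c)$ be the sum of the copies of $c$ acting on the $m$ tensor factors. Expanding the square gives, for $u\in\mathbb C$,

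$$\operatorname{Tr}\sigma^{\otimes m}(J(c)-u)^*(J(c)-u)\le m\operatorname{Tr}\sigma c^*c+|m\operatorname{Tr}\sigma c-u|^2.\tag{4}$$

### 2.3. Keyl's Measurement

Schur–Weyl duality gives $(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda\mathcal V_\lambda\otimes\mathbb C^{f^\lambda}$, where $\lambda$ runs over the partitions of $n$ with at most $d$ parts. Let $\varrho_\lambda$ be the representation on $\mathcal V_\lambda$, with unit highest weight vector $v_\lambda$. Keyl's measurement [14] first measures $\lambda$. It then applies the POVM $(\dim\mathcal V_\lambda)\varrho_\lambda(U)|v_\lambda\rangle\langle v_\lambda|\varrho_\lambda(U)^*\mathrm dU$, where $\mathrm dU$ is the Haar probability measure.

Write $nU^*\sigma U=SS^*$, with $S$ lower triangular with positive diagonal, and put

$$q_i=S_{ii}^2/n,\qquad p_i=\|Se_i\|^2/n.$$

These numbers do not depend on $n$. Moreover, $q_i\le p_i$ and $\sum_ip_i=1$. Let $l_i=\lambda_i+d-i$ and $V(l)=\prod_{i<j}(l_i-l_j)$. By the dimension formulas, the outcome $(\lambda,U)$ has density

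$$P_n(\lambda,U)=A(\lambda)\prod_iq_i^{\lambda_i},\qquad A(\lambda)=f^\lambda\dim\mathcal V_\lambda=\frac{n!\,V(l)^2}{V(d-1,\dots,0)\prod_il_i!}.\tag{5}$$

With $\Lambda=\operatorname{diag}(\lambda)$, define

$$\Xi=S-\Lambda^{1/2},\quad \xi=\|\Xi\|,\quad \zeta=\sum_{i<j}|\Xi_{ji}|^2=n\Big(1-\sum_iq_i\Big),\quad K=\sum_i\lambda_i\log\frac{\lambda_i}{nq_i}.$$

Weyl's inequality for singular values and the triangle inequality give

$$|\sqrt{n\theta_i}-\sqrt{\lambda_i}|,\quad|\sqrt{np_i}-\sqrt{\lambda_i}|,\quad|\sqrt{nq_i}-\sqrt{\lambda_i}|\ \le\ \xi.\tag{6}$$

Our predictions have the form $U^{\otimes m}\rho_\lambda U^{*\otimes m}$. When evaluating their loss, we work in the basis $U$ and write $\sigma=SS^*/n$.

## 3. Minimax Prediction of Quantum States

We prepare five lemmas. The first solves the extremal problem for

$$F_h(a)=\sum_{i<j}\min(|a_i-a_j|,h).$$

**Lemma 1.** *For any $h>0$ and $L\ge0$, the maximum of $F_h$ on $[0,L]^d$ is $h\tau_d(1+L/h)$. If $L=kh$ for an integer $k\geq1$ and $k+1$ divides $d$, every maximizer takes each of the values $0,h,\dots,kh$ exactly $d/(k+1)$ times.*

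**Proof.** Write $L=(k+\eta)h$ with $k$ an integer and $0\le\eta<1$. Cut the real line at $s+h\mathbb Z$, where $s$ is uniform on $(0,h)$. The expected number of separated pairs is $F_h(a)/h$. The interval $[0,L]$ is cut into $k+2$ pieces with probability $\eta$, and into $k+1$ pieces otherwise. Hence

$$F_h(a)/h\le\eta\tau_d(k+2)+(1-\eta)\tau_d(k+1).$$

Balanced partitions attain the Turán numbers, so equality holds for

$$a_i=\eta h\Big\lfloor\frac{(k+2)(i-1)}d\Big\rfloor+(1-\eta)h\Big\lfloor\frac{(k+1)(i-1)}d\Big\rfloor.$$

In the divisible case, equality forces every piece to contain $d/(k+1)$ coordinates for almost every $s$. No coordinate can then lie strictly between two consecutive multiples of $h$, and the assertion follows. □

The next lemma allows repeated and arbitrarily small eigenvalues.

**Lemma 2.** *Under Keyl's measurement, the following hold for $\sigma>0$.*

1. *$\xi^2\le K$ and $\mathbb Ee^{K/3}\le C$.*
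2. *$\mathbb E\zeta\le b$.*
3. *If $i<j$ and $0\le w(\lambda)\le\log\frac{\lambda_i+1}{\lambda_j+1}$, then $\mathbb E\,w|\Xi_{ji}|^2\le\mathbb Ew+C$.*
4. *Along any sequence of states with $n\theta_d\to\infty$, we have $\limsup\mathbb EK\le(d^2-1)/2$.*

For short horizons, we multiply a product state by a collective correction. Put $y_i=\lambda_i+1$, $\Delta=\operatorname{diag}(y)$ and $\hat\sigma=\Delta/(n+d)$, and define

$$\rho_\lambda=\frac{\hat\sigma^{\otimes m}(I+B)}{1+bm/(n+d)},\qquad B=\sum_{i<j}\frac{J(e_{ji})J(e_{ij})}{y_j}.\tag{7}$$

The positive operator $B$ preserves the number of factors in each basis state, so it commutes with $\hat\sigma^{\otimes m}$. Also $\operatorname{Tr}\hat\sigma^{\otimes m}B=bm/(n+d)$. Hence $\rho_\lambda$ is a state.

**Lemma 3.** *Let $t\le1$ and $a_i(\sigma)=\log(1+n\theta_i)$. The risk of (7) is at most $tF_h(a(\sigma))+Ct(1+tL)$.*

For longer horizons, we predict the columns of $S$ separately.

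**Lemma 4.** *For any probability distributions $Q_\lambda$ on $\{1,\dots,d\}^m$, there is a predictive density operator whose loss is at most*

$$D(p^{\otimes m}\|Q_\lambda)+b\log(1+t)+th\zeta.$$

**Proof.** Let $e,\psi\in\mathbb C^{r+1}$ be unit vectors. On the symmetric subspace of $k$ copies, let $\gamma_k$ be the state proportional to $\exp(-hN)$, where $N$ counts the factors orthogonal to $e$. Its normalizing constant is at most $(1-e^{-h})^{-r}=(1+t)^r$. Thus

$$D(|\psi\rangle\langle\psi|^{\otimes k}\|\gamma_k)\le r\log(1+t)+kh(1-|\langle e|\psi\rangle|^2).\tag{8}$$

The state $\sigma$ is a marginal of $\sum_ip_i|i\rangle\langle i|\otimes|\psi_i\rangle\langle\psi_i|$, where $\psi_i=Se_i/\sqrt{np_i}$ lies in $\operatorname{span}(e_i,\dots,e_d)$. Predict the $m$ labels by $Q_\lambda$. On the $k_i$ positions labeled $i$, use $\gamma_{k_i}$ with $e=e_i$ and $r=d-i$.

We have $\mathbb Ek_i=mp_i$ and $|\langle e_i|\psi_i\rangle|^2=q_i/p_i$, so (8) gives the stated bound for the labeled systems. Discarding the labels cannot increase the relative entropy. □

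The last lemma applies to every measurement.

**Lemma 5.** *There is a constant $h_0=h_0(d)\geq2$ such that, whenever $h\ge h_0$, some prior $\pi$ satisfies*

$$\inf_EI_E(\pi)\ge th\,\tau_d(1+L/h)-Ct\log h.$$

These lemmas yield the main result.

**Theorem 1.** *For all $n,m\ge1$,*

$$-C\min(1,t)\log(2+h)\le R_{n,m}-\Psi(n,m)\le C\min(1,t).$$

*The upper bound is attained with Keyl's measurement. In particular, $R_{n,m}/\Psi(n,m)\to1$ whenever $m/n\to0$ or $m/n\to\infty$.*

For $m=n^{1-\alpha+o(1)}$ with $0<\alpha\le1$, Theorem 1 gives

$$R_{n,m}\sim\alpha\,\tau_d\Big(1+\frac1\alpha\Big)\frac{m\log n}{n}.\tag{9}$$

The coefficient is piecewise linear in $\alpha$. For $d=6$, for example, it is $\min(15\alpha,\,1+10\alpha,\,3+6\alpha)$. It has a corner at $\alpha=1/k$ whenever $k\ge2$ and $k+1$ divides $d$, because $\tau_d(r)$ then touches its strictly concave majorant $\frac{d^2}2(1-1/r)$ at $r=k+1$. The number of transitions is therefore unbounded as $d$ varies.

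Predictions of the form $\hat\sigma(x)^{\otimes m}$ have minimax risk $mR_{n,1}\sim\lfloor d^2/4\rfloor\,t\log n$. They lose a factor that diverges as $\alpha\to0$, even though $m=o(n)$.

Next, we locate the latent information priors.

**Theorem 2.** *Let $m=n^{1-\alpha+o(1)}$ with $0<\alpha\le1$. Let $\pi_n$ be a latent information prior for Keyl's measurement, or a maximizer of $\inf_EI_E(\pi)$. Under $\pi_n$, the distance from $a(\sigma)/L$ to the set of maximizers of $F_\alpha$ on $[0,1]^d$ tends to zero in probability.*

*In particular, let $\alpha=1/k$, where $k+1$ divides $d$. Then the spectrum splits into $k+1$ groups of equal size. The eigenvalues in group $j=0,\dots,k-1$ are $n^{-j/k+o_P(1)}$, and those in the last group are at most $n^{-1+o_P(1)}$.*

For proportional horizons, the error allowed in Theorem 1 is as large as the risk. The following theorem shows that (2) still gives the right constant.

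**Theorem 3.** *Let $n\to\infty$ and $m/n\to t_0\in(0,\infty)$, and put*

$$\Psi_0=\frac{d^2-1}{2}\log(1+t_0)+\frac{d(d-1)}2\,t_0\log\Big(1+\frac1{t_0}\Big).$$

1. *If $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$, then $R_{n,m}(\{\sigma\ge\varepsilon_nI\})\to\Psi_0$.*
2. *On the whole state space, $\Psi_0\le\liminf R_{n,m}\le\limsup R_{n,m}\le(1+2/d)\Psi_0$.*

Appendix A contains the proofs of Lemmas 2, 3 and 5 and of Theorems 1–3. We close this section by answering the question in [2].

**Proposition 1.** *In every dimension, $R_{1,1}=\log(d+1)-\frac{2\log2}{d+1}$. Every rank-one POVM forming a weighted projective 2-design is minimax. In particular, every SIC-POVM is minimax.*

**Proof.** Under the uniform prior on pure states, the Bayesian prediction is $(I+E_x/\operatorname{Tr}E_x)/(d+1)$, and the posterior risk is its entropy (cf. [11]). By concavity, this entropy is smallest when $E_x$ has rank one, and it then equals the stated value.

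Conversely, let $E_x=w_x\Pi_x$ with rank-one projections $\Pi_x$. The 2-design condition, which SIC-POVMs satisfy [15], gives $\sum_xw_x(\operatorname{Tr}\sigma\Pi_x)^2=(1+\operatorname{Tr}\sigma^2)/(d+1)$. The prediction $(I+\Pi_x)/(d+1)$ therefore has risk

$$\log(d+1)-\frac{1+\operatorname{Tr}\sigma^2}{d+1}\log2+\operatorname{Tr}\sigma\log\sigma.$$

Since $\operatorname{Tr}\sigma\log\sigma\le\operatorname{Tr}\sigma^2-1$, this is at most the stated value. □

## 4. One Qubit System

For a qubit, the boundary layer in Theorem 3 can be included. We obtain one formula for the whole Bloch ball and all horizons.

**Theorem 4.** *Let $d=2$. As $n\to\infty$, uniformly in $m\ge1$,*

$$R_{n,m}=(1+o(1))\Big[\frac32\log\Big(1+\frac mn\Big)+\frac mn\log\Big(1+\frac nm\Big)\Big].$$

**Proof.** By Theorems 1 and 3 and passage to subsequences, it suffices to prove the upper bound when $t\to t_0\in(0,\infty)$, along states with $n\theta_2\to\vartheta\in[0,\infty]$.

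The rule of Braess and Sauer [4] predicts a binary symbol from counts $(N_1,N_2)$ with probabilities proportional to $N_i+\beta(N_i)$. Here $\beta(0)=1/2$, $\beta(1)=1$, and $\beta(k)=3/4$ otherwise. Its maximum Kullback–Leibler risk after $N$ observations is $(1+o(1))/(2N)$.

In Lemma 4, let $Q_\lambda$ be generated by this rule, started from the counts $\lambda$. The chain rule, the inequality $D\le\chi^2$ and (6) give

$$D(p^{\otimes m}\|Q_\lambda)\le Ct\sum_i\frac{(np_i-\lambda_i)^2+mp_i+1}{\lambda_i+1}\le Ct(1+t)(1+\xi)^4.$$

These losses are uniformly integrable by Lemma 2.

Suppose $\vartheta=\infty$. With probability tending to one, $\lambda_2\ge2$, and then $Q_\lambda$ is the Bayesian prediction for the Dirichlet prior with parameters $3/4$. By Stirling's formula, (A7) holds with the additional term

$$\frac14\sum_i\mathbb E_k\log\frac{\lambda_i/n}{(\lambda_i+k_i)/(n+m)}=o_P(1).$$

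The upper bound in the proof of Theorem 3(1) therefore applies unchanged.

Suppose $\vartheta<\infty$. For fixed $j$,

$$\Pr(\lambda_2=j)=\Big[\binom nj-\binom n{j-1}\Big](\theta_1\theta_2)^j\frac{\theta_1^{n-2j+1}-\theta_2^{n-2j+1}}{\theta_1-\theta_2}\to\frac{e^{-\vartheta}\vartheta^j}{j!}.$$

By (6), $q_1\to1$ in probability, so $np_2=n\theta_1\theta_2/q_1\to\vartheta$ in probability.

For any deterministic sequence with $np_2\to\vartheta$, the chain rule and Poisson approximation give

$$D(p^{\otimes m}\|Q_{(n-j,j)})\to\Omega_j:=\int_0^{t_0}\mathbb E\Big[\vartheta\log\frac{\vartheta}{\hat\vartheta_u}-\vartheta+\hat\vartheta_u\Big]\mathrm du.$$

Here $\hat\vartheta_u=(j+N_u+\beta(j+N_u))/(1+u)$, where $N_u$ is Poisson with mean $u\vartheta$. The one-step $\chi^2$ bound is quadratic in the count, which justifies passage to the limit. By uniform integrability,

$$\mathbb ED(p^{\otimes m}\|Q_\lambda)\to\sum_j\frac{e^{-\vartheta}\vartheta^j}{j!}\,\Omega_j.$$

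Now apply the same rule to a classical coin with probabilities $(\theta_1,\theta_2)$. Its initial count has the same Poisson limit. By Fatou's lemma, the last sum is at most $\lim\sum_{N=n}^{n+m-1}1/(2N)=\frac12\log(1+t_0)$. Lemma 4 and $\mathbb E\zeta\le1$ complete the proof. □

For $d\ge3$ and proportional $m$ and $n$, we have not determined whether states with eigenvalues $O(1/n)$ raise the limit above $\Psi_0$. Theorem 3(2) bounds their possible effect by the factor $1+2/d$.

## Appendix A. Proofs

**Proof of Lemma 2.** (1) Since $\|S\|^2=n$ and $\log u\ge2(1-u^{-1/2})$,

$$K\ge2n-2\sum_i\sqrt{\lambda_inq_i}=\xi^2.$$

Let $\mu_i=\lfloor\lambda_i/2\rfloor$, $\kappa=\lambda-\mu$ and $n'=\sum_i\mu_i$. Put $\phi(a,a')=a!/(a'!\,a^{a-a'})$, with $0^0=1$. By Stirling's formula, $\phi(a,a')$ lies between two constant multiples of $(2/e)^{a/2}$ for nonnegative integers with $a/2-d\le a'\le a/2$. Each factor of the Vandermonde product for $\lambda$ is at most twice the corresponding factor for $\mu$. Hence

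$$\frac{A(\lambda)}{A(\mu)}\prod_i\Big(\frac{\lambda_i}n\Big)^{\kappa_i}\le\frac{4^b\phi(n,n')}{\prod_i\phi(\lambda_i,\mu_i)}\le C.$$

Each $\mu$ arises from at most $2^d$ partitions, and $n'$ takes at most $d+1$ values. Since each $P_{n'}$ has total mass one, we obtain $\mathbb E\prod_i(\lambda_i/(nq_i))^{\kappa_i}\le C$. By (6), this product is at least $e^{K/2}(1+\sqrt K)^{-d}$. The assertion follows.

(2) For a partition $\lambda$ of $n$, let $r_i=\prod_{j\ne i}(1-(l_i-l_j)^{-1})\geq0$. The dimension formulas and the branching rule $\sum_if^{\lambda-e_i}=f^\lambda$ give

$$A(\lambda-e_i)=A(\lambda)\frac{l_ir_i^2}n,\qquad\sum_il_ir_i=n,\tag{A1}$$

where $A$ is zero on nonpartitions. Since $\sum_il_i=n+b$,

$$\sum_il_ir_i^2=n-b+\sum_il_i(r_i-1)^2.$$

In $\mathbb E\sum_iq_i$, keep only the terms for which $\lambda+e_i$ is a partition, and use it as the summation index. (Such shifts of a diagram were used to analyze Keyl's measurement in [16].) With subscripts indicating the sample size, this gives

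$$1\ge\mathbb E_n\sum_iq_i\ge\frac{\mathbb E_{n+1}\sum_il_ir_i^2}{n+1}\ge1-\frac b{n+1}.$$

Thus $\mathbb E\zeta\le b$. The same inequalities show, for every sample size, that

$$\mathbb E\sum_il_i(r_i-1)^2\le b.\tag{A2}$$

(3) Let $M=S\Lambda S^{-1}$, which is lower triangular with diagonal $\lambda$. Write $\varrho'$ for the Lie algebra action, and put $v=v_\lambda$, $v'=\varrho'(e_{ji})v$ and $T=\varrho_\lambda(SS^*)$. Then $\|v'\|^2=\lambda_i-\lambda_j$.

The vector $v$ is an eigenvector of $\varrho_\lambda(S^*)$, and $\langle v|\varrho'(c)|v\rangle=\operatorname{Tr}\Lambda c$. Therefore

$$\langle v'|T|v\rangle=\operatorname{Tr}(\Lambda S^{-1}e_{ij}S)\,\langle v|T|v\rangle=M_{ji}\langle v|T|v\rangle.$$

By Cauchy–Schwarz, $|M_{ji}|^2\langle v|T|v\rangle\le\langle v'|T|v'\rangle$. The Haar average of $T$ is scalar by Schur's lemma. Consequently,

$$\mathbb E[|M_{ji}|^2\mid\lambda]\le\lambda_i-\lambda_j.$$

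If $\lambda_i=0$, then $w=0$, so assume $\lambda_i\ge1$. The $(j,i)$ entry of $S\Lambda=MS$ reads

$$\lambda_i\Xi_{ji}=\sqrt{\lambda_i}M_{ji}+\lambda_j\Xi_{ji}+\sum_{i\le k<j}M_{jk}\Xi_{ki}.$$

Put $\eta^2=\lambda_i^{-1}\sum_{i\le k<j}|M_{jk}|^2$, so that $\mathbb E[\eta^2\mid\lambda]\le d$. Using $|u|^2\le|u'|^2+2|u||u-u'|$, we get

$$|\Xi_{ji}|^2\le\frac{|M_{ji}|^2}{\lambda_i}+2\xi^2\Big(\frac{\lambda_j}{\lambda_i}+\frac\eta{\sqrt{\lambda_i}}\Big).$$

The hypothesis implies $w\lambda_j\le\lambda_i$ and $w\le\sqrt{\lambda_i}$. Multiply by $w$, take expectations, and use part (1).

(4) By (6) and part (1), $\lambda_d\to\infty$ in probability. Then (A2) gives $r_i\to1$ in probability for every $i$. Since

$$r_i\le\Big(1-\frac1{l_i-l_{i+1}}\Big)\prod_{j<i}\Big(1+\frac1{l_j-l_i}\Big)\qquad(i<d),$$

induction on $i$ shows that all gaps $\lambda_i-\lambda_{i+1}$ tend to infinity in probability. Hence there are $k_n\to\infty$ and events $\mathcal G_n$, of probability tending to one, on which $\lambda_d$ and all gaps exceed $k_n$ and $K\le\sqrt{k_n}$. Uniformly on $\mathcal G_n$, Stirling's formula gives

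$$P_n(\lambda,U)=(1+o(1))\,c_d\sqrt n\,V(\lambda)^2\prod_i\lambda_i^{-(d-i)-1/2}\,e^{-K}.$$

Fix $c\in(0,1)$ and put $n'=\lfloor cn\rfloor$. We rescale $\lambda$ with a randomized rounding, as is also done in [13]. For independent uniform $u_i\in[0,1)$, set

$$\mu_i=\lfloor c(\lambda_i+u_i)\rfloor\quad(i<d),\qquad\mu_d=n'-\sum_{i<d}\mu_i.$$

For every $\mu$, we have $\sum_\lambda\Pr(\mu\mid\lambda)\le c^{-(d-1)}$.

On $\mathcal G_n$, $\mu=c\lambda+O(1)$ is a partition for large $n$. The statistic $K$ of $(\mu,U)$ equals $cK+o(1)$. Indeed, $\mu/n'-\lambda/n$ has sum zero and size $O(1/n)$, and every $z$ on the segment between these two vectors satisfies $\log(z_i/q_i)=o(1)$. Therefore

$$P_{n'}(\mu,U)=(1+o(1))\,c^{\,b-(d-1)/2}e^{(1-c)K}P_n(\lambda,U).$$

Average over the rounding, then sum and integrate over $\mathcal G_n$. This gives

$$\mathbb E\,e^{(1-c)K}1_{\mathcal G_n}\le(1+o(1))\,c^{-(d^2-1)/2}.$$

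By part (1), $K$ is uniformly integrable, so $1+(1-c)\limsup\mathbb EK\le c^{-(d^2-1)/2}$. Let $c\uparrow1$. □

**Proof of Lemma 3.** The two factors in (7) commute. Hence the loss is at most

$$mD(\sigma\|\hat\sigma)-\operatorname{Tr}\sigma^{\otimes m}\log(I+B)+bt.$$

We begin with the first term. The matrix $G=S^*S$ has the same spectrum as $SS^*$, so

$$nD(\sigma\|\hat\sigma)=nD(G/n\|\hat\sigma)+\sum_{i<j}|\Xi_{ji}|^2\log\frac{y_i}{y_j}.$$

Since $G-\Delta=\Lambda^{1/2}\Xi+\Xi^*\Lambda^{1/2}+\Xi^*\Xi-I$ and $\Xi$ is lower triangular,

$$|(G-\Delta)_{ij}|\le(1+\xi)^2\sqrt{\min(y_i,y_j)}.$$

Applying $\log u\le u-1$ in the eigenbases of $G$ and $\Delta$ gives

$$nD(G/n\|\hat\sigma)\le\operatorname{Tr}(G-\Delta)^2\Delta^{-1}\le d^2(1+\xi)^4.\tag{A3}$$

For the second term, we use

$$\log(I+B)=\int_1^\infty B(s+B)^{-1}\frac{\mathrm ds}s.$$

Write $B=T^*T$, where $T$ is the column of operators $J(e_{ij})/\sqrt{y_j}$, $i<j$. For a strictly lower triangular matrix $c$, let $Z$ be the column with entries $c_{ji}\sqrt{y_j}\,I$. Completing the square gives

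$$\begin{aligned}B(s+B)^{-1}&=T^*(s+TT^*)^{-1}T\ \ge\ Z^*T+T^*Z-Z^*(s+TT^*)Z\\&=J(c)^*+J(c)-J(c)^*J(c)-s\sum_{i<j}y_j|c_{ji}|^2.\end{aligned}\tag{A4}$$

For $s\ge1$, call a pair $i<j$ active if $s\le ty_i/y_j$. Let $\Xi_s$ retain only the entries $\Xi_{ji}$ of active pairs, and choose

$$c=\Xi_s\Delta^{-1/2},\qquad\epsilon_s=\sum_{\text{active}}\Big(\frac{sy_j}{ty_i}\Big)^{1/2}\le b.$$

Then $\|c\|\le\xi\epsilon_s$ and $s\sum y_j|c_{ji}|^2\le t\xi^2\epsilon_s$. The matrix $\Xi'=S-\Delta^{1/2}$ satisfies $\|\Xi'\|\le\xi+\sqrt d$, and

$$n\operatorname{Tr}\sigma c^*=\|\Xi_s\|^2+\operatorname{Tr}\Xi'\Xi'^*c^*,\qquad n\operatorname{Tr}\sigma c^*c=\|\Xi_s+c\Xi'\|^2.$$

Thus (4) and (A4) imply

$$\operatorname{Tr}\sigma^{\otimes m}B(s+B)^{-1}\ge t\|\Xi_s\|^2-C(t\epsilon_s+t^2)(1+\xi)^6.$$

No pair is active for $s>n+1$, and $\int_1^\infty\epsilon_s\,\mathrm ds/s\le2b$. Integrating over $[1,n+1]$ gives

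$$\operatorname{Tr}\sigma^{\otimes m}\log(I+B)\ge t\sum_{i<j}|\Xi_{ji}|^2\log_+\frac{ty_i}{y_j}-Ct(1+tL)(1+\xi)^6.$$

Since $\log(1/t)\le h$, the loss is at most

$$t\sum_{i<j}|\Xi_{ji}|^2\min\Big(\log\frac{y_i}{y_j},h\Big)+Ct(1+tL)(1+\xi)^6.$$

By Lemma 2(1) and (3), its mean is at most $t\,\mathbb EF_h(\log y)+Ct(1+tL)$. Finally, $u\mapsto\log(1+u^2)$ is 1-Lipschitz, so (6) gives $|\log y_i-a_i(\sigma)|\le\xi$. Hence $\mathbb EF_h(\log y)\le F_h(a(\sigma))+C$. □

**Proof of Lemma 5.** We first construct the prior. Since $h\le L$, we can choose $h_0$ so large that $t\le1$ and $L'=\log(n/(dh^5))\ge0$. Take a decreasing maximizer $a$ of $F_h$ on $[0,L']^d$. In this proof, set $y_i=ne^{a_i}/\sum_ke^{a_k}$ and $\Delta=\operatorname{diag}(y)$. Then $\sum_iy_i=n$ and $y_d\ge h^5$. As $\tau_d$ is Lipschitz, Lemma 1 gives

$$F_h(\log y)\ge h\tau_d(1+L/h)-C\log h.$$

Let $z$ be strictly lower triangular, with independent circular complex Gaussian entries of variance $h$. The prior is the law of

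$$\sigma=\frac{(\Delta^{1/2}+z)(\Delta^{1/2}+z)^*}{n+\|z\|^2}.$$

Next, we bound the posterior variance. For any measurement, the posterior density of $z$ has the form $\sum_k|f_k|^2e^{-\varphi}$, where

$$\varphi=n\log(n+\|z\|^2)+\|z\|^2/h.$$

Up to normalization, the $f_k$ are the entries of $E_x^{1/2}(\Delta^{1/2}+z)^{\otimes n}$, so they are holomorphic polynomials. For $\partial=\partial/\partial z_{ji}$, we have $\partial\bar\partial\varphi\le1+1/h$. Put $g_k=\partial f_k-f_k\partial\varphi$. Integration by parts gives

$$\sum_k\int|g_k|^2e^{-\varphi}=\sum_k\int|f_k|^2(\partial\bar\partial\varphi)e^{-\varphi}\le1+\frac1h,$$

$$\sum_k\int(z_{ji}-\mathbb E[z_{ji}\mid x])\bar f_kg_ke^{-\varphi}=-1.$$

By Cauchy–Schwarz, $\operatorname{Var}(z_{ji}\mid x)\ge1-1/h$.

Let $\bar\sigma=\mathbb E[\sigma\mid x]$, and let $\delta$ be strictly lower triangular with $\delta_{ji}=n(\sigma-\bar\sigma)_{ji}/\sqrt{y_i}$. We have

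$$|n\sigma_{ji}/\sqrt{y_i}-z_{ji}|\le\|z\|^3/n+\|z\|^2/\sqrt{y_d},$$

and the right side has $L^4$ norm at most $C/h$. Therefore

$$\mathbb E|\delta_{ji}|^2\ge1-C/h,\qquad\mathbb E\|\delta\|^4\le Ch^2.\tag{A5}$$

We convert (A5) into a bound on the relative entropy by a form of Kosaki's formula [17]. For positive definite states,

$$D(\omega\|\rho)=\int_0^\infty\sup_W\Big\{2\operatorname{Re}\operatorname{Tr}(\omega-\rho)W-\operatorname{Tr}\omega W^*W-\frac1s\operatorname{Tr}\rho WW^*\Big\}\frac{\mathrm ds}{s(1+s)^2}.\tag{A6}$$

To verify it, optimize each entry of $W$ between the two eigenbases. Eigenvalues $u$ of $\omega$ and $v$ of $\rho$ contribute their squared eigenvector overlap times $s(u-v)^2/(su+v)$. The latter integrates to $u\log(u/v)-u+v$.

Take $\omega=\sigma^{\otimes m}$ and $\rho=\mathbb E[\omega\mid x]$, and put $s_{ij}=h^2(t+y_j/y_i)$. For $s\le1$, call a pair active if $s_{ij}\le s$, and let $\delta_s$ retain the active entries of $\delta$. Choose

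$$c=\delta_s\Delta^{-1/2},\qquad W=J(c)-m\operatorname{Tr}\bar\sigma c.$$

For $s>1$, choose $W=0$. Let primes denote an independent draw from the same posterior. By (4), applied to $c$ and to $c^*$,

$$\begin{aligned}
\operatorname{Tr}(\omega-\rho)W&=t\|\delta_s\|^2,\\
\operatorname{Tr}\omega W^*W&\le t\|\delta_s\|^2\Big(1+\frac{\|z\|}{\sqrt{y_d}}\Big)^2+t^2\|\delta_s\|^4,\\
\operatorname{Tr}\rho WW^*&\le\mathbb E'\Big[t\Big(1+\frac{\|z'\|}{\sqrt{y_d}}\Big)^2\sum_{\text{active}}|\delta_{ji}|^2\frac{y_j}{y_i}+t^2\|\delta_s\|^2\|\delta'\|^2\Big].
\end{aligned}$$

Unconditionally, $(z',\delta')$ has the same law as $(z,\delta)$. By (A5), Cauchy–Schwarz and $y_d\ge h^5$, the expression in braces in (A6) has mean at least

$$t\sum_{\text{active}}\Big(1-\frac Ch-\frac{Cs_{ij}}s\Big).$$

Integrate each term over $[s_{ij},1]$ and use $\log(1/s_{ij})\le h$. We obtain

$$I_E(\pi)\ge t\sum_{i<j}\log_+\frac1{s_{ij}}-Ct\ge tF_h(\log y)-Ct\log h,$$

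which proves the lemma. □

**Proof of Theorem 1.** We prove the upper bound in three cases.

If $t\le1$ and $h>L/d$, then $tL\le L/h<d$, and Lemmas 1 and 3 give the bound.

If $t\le1$ and $h\le L/d$, then $\tau_d(1+L/h)=b$. Apply Lemma 4 with $Q_\lambda$ the $m$-fold product of the diagonal of $\hat\sigma$. Since $p$ is the diagonal of $G/n$, inequality (A3) and Lemma 2 bound the risk by $bth+Ct$.

If $t>1$, let $Q_\lambda$ be the Bayesian prediction for the Dirichlet prior with parameters $1/2$. A word with counts $k$ then has probability $Z(\lambda+k)/Z(\lambda)$, where $Z(k)$ is the prior mean of $\prod_iu_i^{k_i}$. Write $|k|=\sum_ik_i$ and

$$\Gamma(k)=\sum_ik_i\log\frac{k_i}{|k|p_i}\ge0.$$

Stirling's formula gives

$$\log\frac{\prod_ip_i^{k_i}}{Z(k)}=\frac{d-1}2\log|k|+c_d'-\Gamma(k)+O\Big(\frac1{1+\min_ik_i}\Big).$$

Hence, for every $t$, with $k$ multinomial with parameters $(m,p)$,

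$$D(p^{\otimes m}\|Q_\lambda)=\frac{d-1}2\log(1+t)+\Gamma(\lambda)-\mathbb E_k\Gamma(\lambda+k)+O\Big(\frac1{1+\lambda_d}\Big).\tag{A7}$$

Since $\Gamma(\lambda)\le K$ and $th\le1$, Lemmas 2 and 4 bound the risk by $\frac{d^2-1}2\log(1+t)+C$.

For $h\ge h_0$, the lower bound follows from Lemma 5. For $h<h_0$, the ratio $t$ is bounded below, so it suffices to prove $R_{n,m}\ge\frac{d^2-1}2\log t-C$.

Take the uniform prior on the ball $\|\sigma-I/d\|\le1/(d\sqrt n)$. For every measurement,

$$I(x;\mathrm Y)\le I(x;\sigma)\le n\,\mathbb ED(\sigma\|I/d)\le1.$$

A fixed informationally complete measurement on each future copy, followed by linear inversion, estimates $\sigma$ with mean squared error at most $C/m$. The differential entropy of the error is therefore at most $-\frac{d^2-1}2\log m+C$. That of the prior is at least $-\frac{d^2-1}2\log n-C$. Hence $I(\sigma;\mathrm Y)\ge\frac{d^2-1}2\log t-C$, and (3) completes the proof. □

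**Proof of Theorem 2.** Let $E$ be Keyl's measurement. For either choice of $\pi_n$, Lemmas 3 and 5 give, for large $n$,

$$h\tau_d(1+L/h)-C\log h\le\frac{I_E(\pi_n)}t\le\int F_h(a(\sigma))\,\mathrm d\pi_n+C.$$

Divide by $L$. Since $h/L\to\alpha$, the mean of $F_\alpha(a(\sigma)/L)$ converges to the maximum of $F_\alpha$ on $[0,1]^d$. Continuity and compactness give the first assertion. Lemma 1 gives the second. □

**Proof of Theorem 3.** Put $g(t)=\log(1+t)+t\log(1+1/t)$, so that

$$\Psi_0=\frac{d-1}2\log(1+t_0)+b\,g(t_0).$$

*Upper bound in (1).* Use the prediction in (A7), along any sequence of states with $n\theta_d\to\infty$. By (6), $\lambda_i/(nq_i)\to1$ in probability. Also $0\le n(p_i-q_i)\le\zeta=O_P(1)$. Therefore

$$K-\Gamma(\lambda)=\sum_i\lambda_i\log\frac{p_i}{q_i}=\zeta+o_P(1).$$

The inequality $|u\log u-u+1-\frac12(u-1)^2|\le\frac12|u-1|^3$ for $u\ge0$ gives

$$\Gamma(\lambda)=\sum_i\frac{(\lambda_i-np_i)^2}{2np_i}+o_P(1),$$

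$$\mathbb E_k\Gamma(\lambda+k)=\sum_i\frac{(\lambda_i-np_i)^2+mp_i(1-p_i)}{2(n+m)p_i}+o_P(1).$$

Substitution in (A7) yields

$$D(p^{\otimes m}\|Q_\lambda)=\frac{d-1}2\log(1+t)+\frac t{1+t}\Big(K-\zeta-\frac{d-1}2\Big)+o_P(1).$$

The left side, $K$ and $\zeta$ are bounded in $L^2$ by (A7) and Lemma 2(1). The remainder thus has mean $o(1)$. By Lemma 4, the risk is at most

$$\frac{d^2-1}2\log(1+t)+\frac t{1+t}\Big(\mathbb EK-\frac{d-1}2\Big)+\Big(th-\frac t{1+t}\Big)\mathbb E\zeta+o(1).$$

The coefficient of $\mathbb E\zeta$ is nonnegative. Lemma 2(2) and (4) bound this expression by $\Psi_0+o(1)$.

*Upper bound in (2).* The matrix $S/\sqrt n$, viewed as a vector, purifies $\sigma$. It lies in the space of lower triangular matrices, which has dimension $b+d$. By (A1), $w_i=l_ir_i/n$ is a probability vector, and

$$\mathbb E_n\sum_i\frac{w_i^2}{q_i}\le\frac1n\,\mathbb E_{n-1}\sum_i(l_i+1)=1+\frac{b+d-1}n.$$

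Jensen's inequality gives $(\sum_i\sqrt{w_iq_i})^2\ge(\sum_iw_i^2/q_i)^{-1}$. The mean squared overlap of $S/\sqrt n$ with $\operatorname{diag}(\sqrt w)$ is therefore at least $1-(b+d-1)/n$. Apply (8) with this reference vector and $k=m$, and discard the purifying systems. We obtain

$$R_{n,m}\le(b+d-1)g(t)=(1+2/d)\,b\,g(t).$$

*Lower bounds.* We use three known results.

- **Local asymptotic normality** ([18], Theorem 4.3). Let $\sigma_0$ have distinct positive eigenvalues $\theta_i$. It has a local parametrization $\sigma_\eta$, with $\eta=(u,z)\in\mathbb R^{d-1}\times\mathbb C^b$, and there are channels $\mathsf T_n,\mathsf S_n$ converting $\sigma_{\eta/\sqrt n}^{\otimes n}$ to $\Phi_\eta$ and back. The trace norm errors vanish uniformly for bounded $\eta$. After a linear change of parameters, $\Phi_\eta$ is the product of $N(u,I)$ and $b$ thermal states with inverse temperatures $\log(\theta_i/\theta_j)$, displaced by $z$.
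- **Minimum output entropy** [19]. The vacuum minimizes the output entropy of a multimode gauge-covariant Gaussian channel.
- **Continuity** [20]. The conditional entropy of a finite-dimensional system is uniformly continuous in trace norm, with a modulus independent of the conditioning system.

First consider the model $\Phi^0_\eta=N(u,I)\otimes|z\rangle\langle z|$, where $|z\rangle$ is a coherent state. Let X be in the state $\Phi^0_\eta$ and Y in the state $\Phi^0_{\sqrt{t_0}\eta}$. Give the coordinates of $u$ and $z$ independent centered Gaussian priors of variance $\nu$, and put $t'=t_0\nu/(1+\nu)$. We claim that every measurement with bounded operator densities satisfies

$$I(\eta;\mathrm Y\mid x)\ge\frac{d-1}2\log(1+t')+b\,g(t').\tag{A8}$$

We may include the classical part of X in $x$, since this only decreases the Bayes risk. Then $u$ and $z$ are independent given $x$, and $u$ contributes the first term.

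The posterior of $z$ is proportional to $\langle z|E_x|z\rangle e^{-\|z\|^2/\nu}$. Let $c=(1+1/\nu)^{1/2}$, let $N$ be the number operator, and let $\omega$ be the state proportional to $c^{-N}E_xc^{-N}$. The posterior is then proportional to $\langle cz|\omega|cz\rangle$. Hence $z$ contributes the entropy of

$$\int\langle w|\omega|w\rangle\,|\sqrt{t'}w\rangle\langle\sqrt{t'}w|\,\frac{\mathrm dw}{\pi^b}.$$

This is the output of a gauge-covariant Gaussian channel. On the vacuum, that channel gives $b$ thermal modes of mean occupation $t'$, with entropy $b\,g(t')$. This proves (A8).

Fix $\epsilon>0$. The information $I(\eta;\mathrm Y)$ is finite. By lower semicontinuity, binning the classical part and truncating the photon number gives a channel $\mathsf C$ with finite-dimensional output that loses at most $\epsilon$ of it. By (3) and data processing, replacing Y with $\mathsf C(\mathrm Y)$ loses at most $\epsilon$ in (A8), for all measurements simultaneously.

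Now choose $\sigma_0$ with all ratios $\theta_{i+1}/\theta_i$ small. Then $\sup_\eta\|\Phi_\eta-\Phi^0_\eta\|_1$ is as small as desired. In the original problem, use the prior given by $\sigma_{\eta/\sqrt n}$ when $\|\eta\|\le n^{1/4}$, and by $\sigma_0$ otherwise. For large $n$, it is supported on $\{\sigma\ge\varepsilon_nI\}$.

Given any measurement $E$, apply $\mathsf C\mathsf T_m$ to the future copies. The joint state of $\eta$, $x$ and this output is close in trace norm to its counterpart in the model $\Phi^0$, measured by $E$ after $\mathsf S_n$. The approximation is uniform in $E$. By data processing and [20], for a suitable $\sigma_0$ and all large $n$,

$$\inf_EI_E(\pi)\ge\frac{d-1}2\log(1+t')+b\,g(t')-2\epsilon.$$

Letting $\epsilon\to0$ and $\nu\to\infty$ proves the lower bounds in both parts. □
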